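# A Sharp Smoothness Threshold for Estimating the Optimal Treatment Value Under Rough Costs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study how accurately one can estimate the best mean outcome attainable within a budget, when the known cost of treating an individual varies with the covariates. Toth and van der Laan (2018) gave an efficient estimator for this problem. It has two main requirements. Few individuals may be nearly tied at the treatment threshold (their assumptions (A3)–(A4)), and a second-order remainder must be negligible (their condition (C3)). The usual way to control the remainder is to estimate the treatment effect at rate $o(n^{-1/4})$. For an $s$-smooth effect of $p$ covariates, this takes $s>p/2$. We show that how far these requirements can be weakened depends on the roughness of the cost.

We work with their intent-to-treat problem. The covariates are known to be uniform on $[0,1]^p$, the rule may use all of them, and the instrument is a fair coin. The outcome regressions are $s$-Hölder, and the shadow price of the budget exceeds a small positive constant. Nothing is assumed about ties. There are two results.

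1. For **every** cost with values in $[1,2]$ that is Hölder of order $H\le\min(s,1)$, the minimax risk is at least of order
$$n^{-1/2}+n^{-4s/(4s+p+H)}.$$
The case $H=0$ covers all measurable costs. With unit cost, the root-$n$ rate is impossible at every smoothness.
2. For each $0\le H\le\min(1/4,p/14)$, we construct a continuous $H$-Hölder cost, as close to $1$ as desired, that attains this bound up to a factor $n^{o(1)}$ whenever $s\ge\sqrt{pH}$. If $s>(p+H)/4$, our estimator is asymptotically linear with the efficient influence function, uniformly over the model.

For $H$ in this range, the best root-$n$ threshold among $H$-Hölder costs is therefore exactly $(p+H)/4$. The best threshold among all costs is $p/4$, and a single continuous cost achieves it.

**Costs as a source of regularity.** The optimal rule compares the effect with a multiple of the cost. If the cost is much rougher than the effect, the effect cannot follow it. Our costs are built from a space-filling curve. They rule out ties for all admissible effects at once, and they make the value smooth enough for a third-order expansion.

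**The decision boundary.** For these costs, at most about $\ell^{-(p-H)}$ cubes of side $\ell$ meet the decision boundary. The second derivative of the value is concentrated on these cubes. Estimating a quadratic functional on this thin set produces the term $H$ in the threshold.

## 2 Prior Work

Luedtke and van der Laan (2016a) treat unit costs. Toth and van der Laan (2018), Qiu et al. (2021) and Qiu et al. (2022) extend the theory to general costs and to instruments. These papers impose regularity at the threshold as an assumption on the unknown law. Chen et al. (2025) obtain root-$n$ normality for the unconstrained value, assuming a regular level set and a sup-norm error of $o_P(n^{-1/4})$.

Ties are a known obstacle to regular estimation (Hirano and Porter 2012). Responses include online estimation (Luedtke and van der Laan 2016b), smoothing (Park 2024; Whitehouse et al. 2025) and lower confidence bounds (Ponomarev and Semenova 2024). For the related problem of estimating an $L_1$ norm, the minimax rate is $n^{-s/(2s+1)}$ up to logarithms in one dimension (Lepski et al. 1999; Han et al. 2020). Our unit-cost bound is a weaker statement of this kind and is included only for contrast.

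Several of our tools are borrowed. The threshold $p/4$ for smooth functionals, and the bump constructions that prove it, go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Truncating a cubic term across resolutions is due to Kerkyacharian and Picard (1996); see also Robins et al. (2008). Chen and Gao (2025) show how rates for integrals over smooth submanifolds depend on their dimension. The principle that rough paths have smooth occupation densities appears in Geman and Horowitz (1980) and underlies regularization by noise (Catellier and Gubinelli 2016). Bass and Burdzy (2001) study local times uniformly over Hölder curves. We have not found the threshold $(p+H)/4$ in the literature.

## 3 Model and Problem

We observe $n$ independent copies of $O=(W,Z,A,Y)$. Here $W$ is uniform on $[0,1]^p$, the instrument $Z$ is a fair coin independent of $W$, $A$ is the treatment received, and $Y\in[0,1]$. Setting $Z=0$ is free. Setting $Z=1$ costs $c(W)$, where $c:[0,1]^p\to[1,2]$ is known and measurable. The budget is $K\in(0,1)$.

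**Notation.** Put $\mu(z,w)=E(Y\mid Z=z,W=w)$ and $f=\mu(1,\cdot)-\mu(0,\cdot)$. Unmarked integrals are over $[0,1]^p$, and $|Q|$ denotes volume. We write $[g]_a$ for the Hölder seminorm of order $a$. The ball $\mathcal H(s,L)$ contains the functions whose derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ have Hölder seminorm of order $s-\lceil s\rceil+1$ at most $L$. Positive constants $C$ and $\kappa$ may change between lines. They do not depend on $n$ or on the unknown law.

**Parameter of interest.** A rule is a measurable map $d:[0,1]^p\to[0,1]$. The optimal value is
$$\Psi(P)=\int\mu(0,\cdot)+\max\Big\{\int df:\int dc\le K\Big\}=\min_{\tau\ge0}G(\tau),$$
where
$$G(\tau)=\tau K+\int\mu(0,\cdot)+\int(f-\tau c)_+ .$$
Every feasible rule has value at most $G(\tau)$. Equality is attained by thresholding $f/c$ at a minimizer $\tau_0$ and randomizing ties. The function $G$ is convex and Lipschitz, and $\tau_0\le1$.

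**Statistical model.** Fix $s,L>0$ and $\tau_*\in(0,1)$. The model $\mathcal M$ consists of the laws above that satisfy:

- **(M1)** $\mu(0,\cdot),\mu(1,\cdot)\in\mathcal H(s,L)$.
- **(M2)** $G$ has a minimizer $\tau_0\ge\tau_*$.

Assumption (M2) says that the budget binds. The minimax risk is
$$R_n(c)=\inf_{\hat\Psi}\sup_{P\in\mathcal M}E_P|\hat\Psi-\Psi(P)|.$$

In the absence of ties, let $d_0=1\{f>\tau_0c\}$ and
$$D_P(O)=2\cdot1\{Z=d_0(W)\}\,\{Y-\mu(Z,W)\}.$$
This is the term $D_1$ of the canonical gradient in Toth and van der Laan (2018, Theorem 1). Their other two terms are functions of $W$ alone and drop out when the law of $W$ is known. Thus $D_P$ is the efficient influence function here.

## 4 Lower Bound for an Arbitrary Cost

**Theorem 1.** *There is $\tau_1>0$, depending only on $p,s,L,K$, such that the following hold for $\tau_*\le\tau_1$ and all large $n$.*

*(a) If $|c(w)-c(w')|\le C|w-w'|^H$ with $0\le H\le\min(s,1)$, then*
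$$R_n(c)\ge\kappa\,n^{-\min\{1/2,\;4s/(4s+p+H)\}}.$$

*(b) If $c\equiv1$, then $R_n(c)\ge\kappa\,n^{-2s/(4s+p)}$.*

The laws in the proof have $A=Z$. The bounds therefore also apply when one intervenes on the treatment.

*Proof.* Let $Y$ be Bernoulli. Start with $\mu(0,\cdot)=1/2$ and a small positive constant effect. Adding $n^{-1/2}$ to both regressions gives the bound $\kappa n^{-1/2}$ by the two-point method. For (a), we may therefore assume $s<(p+H)/4$. From now on $\mu(0,\cdot)=1/2$.

**Step 1: a family of effects.** Fix a cube $Q_0$ and a smooth $\chi$ with values in $[0,1]$. Choose them so that $\chi=1$ on $Q_0$ and the support of $\chi$ has volume less than $\min(K,1-K)/2$. For $t,y\in[1/2,5/2]$, put
$$f_{t,y}=\lambda\{t\chi+y(1-\chi)\}.$$
Take $\lambda\le1/10$ so small that all these functions lie in $\mathcal H(s,L/2)$.

Cut $Q_0$ into cubes $Q$ of side $h$. Let $\psi_Q$ be a rescaled smooth bump, with values in $[0,1]$ and support inside $Q$, that equals $1$ on the concentric cube $Q^\circ$ of side $h/2$. Take $\varepsilon=\kappa h^s$, so that all sums $\varepsilon\sum\pm\psi_Q$ lie in $\mathcal H(s,L/2)$.

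For small $h$, every effect used below lies in $[\lambda/4,1/3]$. Then $G$ is strictly decreasing on $[0,\lambda/8]$, so (M2) holds with $\tau_1=\lambda/8$.

**Step 2: many near ties in few cubes.** Let
$$E_t=\Big\{w\in\bigcup Q^\circ:\lambda|t-c(w)|\le\varepsilon/32\Big\},$$
and let $N_t$ count the cubes that meet $E_t$. A given cube meets $E_t$ for a set of $t$ of length at most $C(h^H+\varepsilon)\le Ch^H$. Fubini's theorem gives
$$\int_{1/2}^{5/2}|E_t|\,dt\ge\kappa\varepsilon,\qquad\int_{1/2}^{5/2}N_t\,dt\le Ch^{H-p}.$$
Hence some $t$ satisfies $|E_t|\ge\kappa\varepsilon(1+h^{p-H}N_t)$.

Keep the $\lceil h^{H-p}\rceil$ cubes containing the most of $E_t$, or all $N_t$ cubes if there are fewer. Let $N$ be the number kept, and let $E$ be the part of $E_t$ inside them. Then
$$|E|\ge\kappa\varepsilon,\qquad N\le2h^{H-p}.$$

**Step 3: matching the budget.** Let $d_*=1/2$ on $E$ and $d_*=1\{t>c\}$ on $Q_0\setminus E$. Outside $Q_0$, let $d_*=1\{f_{t,y}>\lambda c\}$, with ties randomized.

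As the treatment of ties varies, the cost of $d_*$ covers an interval $[k_-(y),k_+(y)]$. Here $k_-$ is lower semicontinuous and $k_+$ is upper semicontinuous. The choice of $\chi$ gives $k_+(1/2)<K<k_-(5/2)$. At the largest $y$ with $k_-(y)\le K$, we therefore have $k_+(y)\ge K$.

Fix this $y$, arrange that $\int d_*c=K$, and write $f_0=f_{t,y}$. The bound $\Psi\le G(\lambda)$ gives
$$\Psi(f_0)\le\tfrac12+\int d_*f_0+\varepsilon|E|/64.$$

**Step 4: separation.** Give the kept cubes independent uniform signs $\xi_Q$, and put $f_\xi=f_0+\varepsilon\sum\xi_Q\psi_Q$. Let $\xi(w)=\xi_Q$ on $Q$, and let $\bar\xi=\int_Ec\xi/\int_Ec$. The rule $d_*+1_E(\xi-\bar\xi)/4$ takes values in $[0,1]$ and costs $K$. Since $\int_E(\xi-\bar\xi)c=0$,
$$\Psi(f_\xi)\ge\tfrac12+\int d_*f_0+\varepsilon\sum\xi_Q\int d_*\psi_Q+\tfrac14\int_E(\xi-\bar\xi)(f_0-\lambda c+\varepsilon\xi).$$
The last term is at least $\varepsilon|E|(15/16-|\bar\xi|)/4$, and the variance of $\bar\xi$ is at most $2h^p/|E|\to0$. The preceding sum is centered, with standard deviation at most $\varepsilon h^p\sqrt N=o(\varepsilon|E|)$, because $s<(p+H)/2$. With probability tending to one,
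$$\Psi(f_\xi)-\Psi(f_0)\ge\varepsilon|E|/8\ge\kappa h^{2s}.$$

**Step 5: indistinguishability.** The one-observation likelihood ratios with respect to $f_0$ have inner products $1+\sum\xi_Q\xi_Q'\alpha_Q$, where $0\le\alpha_Q\le C\varepsilon^2h^p$. The chi-square divergence of the mixture from the law under $f_0$ satisfies
$$1+\chi^2\le\prod_Q\cosh(n\alpha_Q)\le\exp(Cn^2N\varepsilon^4h^{2p})\le\exp(Cn^2h^{4s+p+H}).$$
Take $h$ to be a small multiple of $n^{-2/(4s+p+H)}$. The total variation distance is then at most $1/4$, and Le Cam's method proves (a).

For (b), take $t=1$, keep every cube, and let $E=\bigcup Q^\circ$. Then $|E|\asymp1$ and $N\asymp h^{-p}$. Steps 3–5 apply for every $s$, with separation $\kappa h^s$ and $h\asymp n^{-2/(4s+p)}$. ∎

## 5 A Cost That Rules Out Ties

### 5.1 Construction

We use the four-dimensional Hilbert curve (see Milne 1980; Sagan 1994). It is a continuous map $\gamma:[0,1]\to[0,1]^4$ that, for each $j$, sends the $16^j$ intervals $[i16^{-j},(i+1)16^{-j}]$ onto the $16^j$ distinct dyadic cubes of side $2^{-j}$. It carries the uniform law on each interval to the uniform law on the corresponding cube.

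Given odd integers $M_1,M_2,\dots$, put
$$\ell_j=\prod_{i\le j}(16M_i)^{-1},\qquad\omega_j=2^{-j}.$$
A *level-$j$* interval or cube is a closed cell of the regular grid of mesh $\ell_j$.

Start with $\vartheta_0(x)=x$. Suppose $\vartheta_{j-1}$ maps each level-$(j-1)$ interval affinely onto a 16-adic interval of length $16^{-(j-1)}$. Define $\vartheta_j$ by traversing that image $M_j$ times at constant speed, reversing direction each time. Since $M_j$ is odd, $\vartheta_j$ is continuous, and it has the same affine property at level $j$.

The maps converge uniformly to some $\vartheta$. This limit carries the uniform law on each level-$j$ interval to the uniform law on a 16-adic interval of length $16^{-j}$. For $\eta\in(0,1]$, define
$$c(w)=1+\frac\eta4\sum_{k=1}^4\gamma_k(\vartheta(w_1)).$$
This cost is continuous and takes values in $[1,1+\eta]$. For $w$ uniform on a level-$j$ cube $Q$,
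$$c(w)\ \sim\ c_Q+\frac{\eta\,\omega_j}4(U_1+U_2+U_3+U_4),\tag{1}$$
where $c_Q$ is a constant and the $U_k$ are independent and uniform on $[0,1]$. In particular, $c_Q\le c\le c_Q+\omega_j$ on $Q$.

For $0<H\le1/4$, fix an odd $M$ with $16M\ge2^{1/H}$. Take $M_j=M$ when $\ell_{j-1}>2^{-(j-1)/H}$, and $M_j=1$ otherwise. Then $\ell_j\asymp2^{-j/H}$, so (1) shows that $c$ is $H$-Hölder. For $H=0$, take $M_j=2j+1$, so that $\ell_j/\ell_i\le1/(j-i)!$.

Call the resulting cost $c_H$. In both cases,
$$\omega_j=\ell_j^{H+o(1)},\qquad\ell_{j+1}=\ell_j^{1+o(1)},\qquad\sup_i\sum_{j\ge i}8^{j-i}(\ell_j/\ell_i)^a<\infty\quad\text{for }a>3H.\tag{2}$$
The last property implies $\ell_j^a\le C\omega_j^3$.

### 5.2 Occupation Densities

**Lemma 1.** *Let $c=c_H$, $3H<a\le1$ and $\tau\in[\tau_*,1]$. On a level-$i$ cube $Q$, let $u=g-\tau c$, where $[g]_a\le\Lambda$. The following hold with $C$ independent of $i,Q,\tau$, and depending on $g$ only through $\Lambda$.*

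*(a) For $j\ge i$, $y\in\mathbb R$ and $R\ge0$, the level-$j$ cubes in $Q$ on which $|u-y|\le R\omega_j$ somewhere have total volume at most $C(1+R)|Q|\omega_j/\omega_i$.*

*(b) If $|v|\le1$ and $[v]_a\le\ell_i^{-a}$ on $Q$, then the image under $u$ of the signed measure $v(w)\,dw$ on $Q$ has a $C^2$ density $b$, and*
$$\|b^{(k)}\|_\infty\le C|Q|\,\omega_i^{-k-1},\qquad k=0,1,2.$$

*Proof.* On each level-$j$ cube $Q'\subset Q$, replace $g$ and $v$ by their values at the center $w_{Q'}$. By (1), the resulting image measure has density
$$b_j^v(y)=\sum_{Q'}|Q'|\,v(w_{Q'})\,\beta_j(y-u_{Q'}),\qquad u_{Q'}=g(w_{Q'})-\tau c_{Q'}.$$
Here $\beta_j$ is a rescaled cubic B-spline density supported in $[-\omega_j,0]$. It is $C^2$ with Lipschitz second derivative, and $\|\beta_j^{(k)}\|_\infty\le C\omega_j^{-k-1}$ for $k\le3$.

Let $\Gamma_j=\|b_j^1\|_\infty$. Integrating $b_j^1$ over an interval around $y$ gives
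$$\sum_{Q':\,|u_{Q'}-y|\le R\omega_j}|Q'|\le2(R+1)\omega_j\Gamma_j.\tag{3}$$

Now write both $b_j^v$ and $b_{j+1}^v$ as sums over level-$(j+1)$ cubes, using (1) at that level. The summands differ only in the points at which $g$ and $v$ are frozen. The two values of $g$ differ by at most $C\ell_j^a\le C\omega_j$. Only cubes whose parent satisfies $|u_{Q'}-y|\le C\omega_j$ contribute at $y$. By (3), for $k\le2$,
$$\|(b_{j+1}^v-b_j^v)^{(k)}\|_\infty\le C\,\Gamma_j\,\omega_j^{-k}\big(\operatorname{osc}_jv+\ell_j^a/\omega_j\big),\tag{4}$$
where $\operatorname{osc}_jv$ is the largest oscillation of $v$ on a level-$j$ cube.

Taking $v=1$ and $k=0$ gives $\Gamma_{j+1}\le\Gamma_j(1+C\ell_j^a/\omega_j)$. The product of these factors converges by (2). Hence $\Gamma_j\le C\Gamma_i\le C|Q|/\omega_i$. Since $|u-u_{Q'}|\le C\omega_j$ on $Q'$, (3) proves (a).

For (b), we have $\operatorname{osc}_jv\le C(\ell_j/\ell_i)^a$. By (2), the right sides of (4) sum over $j\ge i$ to at most $C|Q|\omega_i^{-k-1}$. The same bound holds for $(b_i^v)^{(k)}$. Thus $b_j^v$ converges in $C^2$. The frozen functions converge uniformly to $g$ and $v$, so the limit is the required density. ∎

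## 6 Estimator for the Optimal Intent-to-Treat Value

In this section $c=c_H$, and we assume:

**(C)** $\ 0\le H\le\min(1/4,\,p/14)$ and $s\ge\sqrt{pH}$, with $s>0$.

Put $a=\min(s,1)$, which exceeds $3H$, and
$$r=\frac{4s}{4s+p+H}.$$

### 6.1 A Third-Order Expansion

Let $\mathcal V_j$ be the space of functions that are polynomials of degree less than $s$ on each level-$j$ cube. Let $\pi_j$ be the $L^2$ projection onto $\mathcal V_j$. Piecewise functions are extended to each closed cube by continuity. Define
$$\|v\|_j=\max_{Q\text{ of level }j}\Big(\sup_Q|v|+\ell_j^a[v]_{a,Q}\Big).$$
This norm is submultiplicative and nonincreasing in $j$. Norm equivalence for polynomials gives $\|v\|_j\le C\|v\|_\infty$ on $\mathcal V_j$. Taylor's theorem gives $\|g-\pi_jg\|_j\le C\ell_j^s$ for $g\in\mathcal H(s,2L)$.

**Initial estimates.** Let $n'=\lfloor n/(\log n)^3\rfloor$, and let $j_0$ be the largest level with $n'\ell_{j_0}^{2s+p}\ge(\log n)^2$. Then $\ell_{j_0}=n^{-1/(2s+p)+o(1)}$.

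Use $n'$ observations to form $\hat\mu(z,\cdot)\in\mathcal V_{j_0}$. Its coefficient on each local orthonormal basis function $e$ is the average of $2\cdot1\{Z=z\}Ye(W)$. By Bernstein's inequality, with probability at least $1-1/n$ for large $n$, every coefficient error is at most $\ell_{j_0}^{s+p/2}$. On this event,
$$\|\hat\mu(z,\cdot)-\mu(z,\cdot)\|_{j_0}\le C\ell_{j_0}^s,\qquad z=0,1.\tag{5}$$
We condition on these observations and assume (5) until the final risk calculation.

Put $\hat f=\hat\mu(1,\cdot)-\hat\mu(0,\cdot)$ and $v=f-\hat f$. For $\tau\in[\tau_*,1]$, put
$$u=\hat f-\tau c,\qquad\hat d_\tau=1\{u>0\}.$$
On each level-$j_0$ cube, $[\hat f+tv]_a\le C$ for all $t\in[0,1]$, so Lemma 1 applies.

For $k=2,3$, define
$$T_k(v_1,\dots,v_k)=(-1)^kb^{(k-2)}(0),$$
where $b$ is the density of the image of $v_1\cdots v_k\,dw$ under $u$. These multilinear forms depend only on $\hat f,\tau,c$. Call a cube of level at least $j_0$ *active* if $u$ has a zero on it.

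**Lemma 2.** *Let $j_0\le i\le j$ and $k\in\{2,3\}$.*

*(a) The active level-$i$ cubes have total volume at most $C\omega_i$.*

*(b) If $v_1\cdots v_k$ vanishes outside a level-$i$ cube $Q$, then $T_k(v_1,\dots,v_k)=0$ unless $Q$ is active, and*
$$|T_k(v_1,\dots,v_k)|\le C|Q|\,\omega_i^{-1}\omega_j^{2-k}\prod_l\|v_l\|_j.$$
*Without the support restriction, the bound is $C\omega_j^{2-k}\prod_l\|v_l\|_j$.*

*(c) Let $G_1(\tau)=\int\mu(\hat d_\tau(w),w)\,dw-\tau(\int c\hat d_\tau-K)$. Then*
$$\big|G(\tau)-G_1(\tau)-\tfrac12T_2(v,v)-\tfrac16T_3(v,v,v)\big|\le C\ell_{j_0}^{4s}\omega_{j_0}^{-2}.$$

*Proof.* On an active level-$j_0$ cube, $|f-\tau c|\le C\omega_{j_0}$ somewhere. Lemma 1(a), applied to $f$ on $[0,1]^p$, bounds the total volume of these cubes by $C\omega_{j_0}$. Applying it to $\hat f$ inside each of them proves (a).

An inactive cube contributes a density that vanishes near zero. By Lemma 1(b), an active level-$j$ cube $Q'$ contributes at most $C|Q'|\omega_j^{1-k}\prod_l\|v_l\|_j$. Summing with Lemma 1(a), or with part (a), proves (b).

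For (c), let $\varrho_\epsilon$ be a smooth probability density supported in $[-\epsilon,\epsilon]$, where $\epsilon\le\omega_{j_0}$. Put
$$F_\epsilon(t)=\int\big((\cdot)_+*\varrho_\epsilon\big)(u+tv).$$
For $k=2,3,4$, integration by parts gives
$$F_\epsilon^{(k)}(t)=(-1)^k\int_{\mathbb R}\varrho_\epsilon(y)\,b_{t,k}^{(k-2)}(y)\,dy,$$
where $b_{t,k}$ is the density of the image of $v^kdw$ under $u+tv$.

For $t\in[0,1]$, only level-$j_0$ cubes on which $|f-\tau c|\le C\omega_{j_0}$ somewhere contribute. They have total volume at most $C\omega_{j_0}$. Lemma 1(b) therefore gives $|F_\epsilon^{(4)}(t)|\le C\ell_{j_0}^{4s}\omega_{j_0}^{-2}$.

Apply Taylor's theorem and let $\epsilon\to0$. The second and third derivatives at zero tend to $T_2(v,v)$ and $T_3(v,v,v)$. The first tends to $\int\hat d_\tau v$, because $\{u=0\}$ is null. Finally,
$$G_1(\tau)=\tau K+\int\mu(0,\cdot)+\int u_++\int\hat d_\tau v.\qquad∎$$

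### 6.2 The Estimator

Let $J$ be the first level with $\ell_J^s/\omega_J\le1/n$. By (2), for large $n$ we have $j_0\le J=O(\log n)$ and $\ell_J\ge n^{-C}$. Define $x_j$ by $\ell_j=n^{-x_j}$.

Write $\Delta_{j_0}=\pi_{j_0}$ and $\Delta_j=\pi_j-\pi_{j-1}$ for $j>j_0$, and put $v_j=\Delta_jv$. For $k=2,3$, call a tuple $(j_1,\dots,j_k)\in\{j_0,\dots,J\}^k$ *retained* if
$$s\sum_lx_{j_l}-(k-2)H\max_lx_{j_l}\le r.\tag{6}$$

1. Let $B=\lceil24\log n\rceil$. Set aside $3B+1$ disjoint subsamples of size $n'$, and use one to form $\hat\mu$. The remaining *main sample* has size $n(1-o(1))$. Denote its empirical measure by $P_n'$.

2. Let $\mathcal T$ be a grid of mesh $1/n$ in $[\tau_*,1]$. For $\tau\in\mathcal T$, put
$$\varphi_\tau(O)=2\cdot1\{Z=\hat d_\tau(W)\}\{Y-\hat\mu(Z,W)\},$$
$$\hat G_1(\tau)=\int\hat\mu(\hat d_\tau(w),w)\,dw-\tau\Big(\int c\hat d_\tau-K\Big)+P_n'\varphi_\tau .$$

3. From each unused subsample, estimate every $v_j$. In an orthonormal basis of the range of $\Delta_j$, the coefficient of $\hat v_j$ on $e$ is the average of
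$$\{2(2Z-1)Y-\hat f(W)\}\,e(W).$$

4. Arrange these subsamples in $B$ triples. From each triple, compute
$$\sum_{k=2}^3\frac1{k!}\sum_{\text{retained}}T_k\big(\hat v_{j_1}^{(1)},\dots,\hat v_{j_k}^{(k)}\big),\tag{7}$$
where superscripts index the three subsamples. Let $\hat C(\tau)$ be the median of the $B$ results.

5. Return $\hat\Psi=\min_{\tau\in\mathcal T}\{\hat G_1(\tau)+\hat C(\tau)\}$, truncated to $[0,1]$.

### 6.3 Theoretical Results

**Theorem 2.** *Let $c=c_H$ with any $\eta\in(0,1]$, and assume (C). Then, uniformly over $P\in\mathcal M$:*

*(i) $P(|f(W)-\tau c(W)|\le t)\le Ct$ for all $\tau\in[\tau_*,1]$ and $t>0$.*

*(ii) $E_P|\hat\Psi-\Psi(P)|\le Cn^{-1/2}+n^{-4s/(4s+p+H)+o(1)}$.*

*(iii) If $s>(p+H)/4$, then*
$$\hat\Psi-\Psi(P)=\frac1n\sum_{i=1}^nD_P(O_i)+o_P(n^{-1/2}).$$

*Proof.* Part (i) is Lemma 1(b) on the whole cube, with $g=f$ and weight $1$.

For the rest, write $\preceq$ for an inequality up to a factor $n^{o(1)}$, uniformly in $P$, $\tau$ and the levels $j_0\le j\le J$. By (2) and (5), we may replace $\omega_j$ by $\ell_j^H$ and $n'$ by $n$, and $\|v_j\|_j\preceq\ell_j^s$. There are only $O((\log n)^3)$ tuples.

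**Step 1: two numerical inequalities.** We claim that
$$r\le\frac{4s-2H}{2s+p},\qquad r\le\frac{9s-3H}{6s+2p+H}.\tag{8}$$
The first is equivalent to $4s^2-2sH\ge H(p+H)$. This follows from $s^2\ge pH$, $s>3H$ and $H\le p$. Adding the numerators and denominators of $r$ and the first bound gives $r\le(8s-2H)/(6s+2p+H)$. Since $s\ge H$, the second follows.

**Step 2: bias.** By (8), the remainder in Lemma 2(c) is $\preceq n^{-r}$. Now expand
$$v=\sum_{j=j_0}^Jv_j+(f-\pi_Jf)$$
in $T_2$ and $T_3$. By Lemma 2(b), each term containing $f-\pi_Jf$ is at most $C\ell_J^s/\omega_J\le C/n$. Every other term satisfies
$$|T_k(v_{j_1},\dots,v_{j_k})|\preceq n^{-s\sum_lx_{j_l}+(k-2)H\max_lx_{j_l}}.$$
Thus the terms that fail (6) contribute $\preceq n^{-r}$.

Each $\hat v_j$ is unbiased, and different arguments in (7) use independent samples. Hence the mean of (7) differs from $G(\tau)-G_1(\tau)$ by $\preceq n^{-r}$.

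**Step 3: variance of one term.** By symmetry, order a retained tuple as $j_1\le\dots\le j_k$. Write $\hat v_j=v_j+\zeta_j$. The error $\zeta_j$ is centered and lies in $\mathcal V_j$. Its covariance is at most $C/n'$ times the identity, because the multiplier of $e(W)$ in its definition is bounded.

Expand $T_k$, and consider the term with errors in a nonempty set $S$ of positions. By independence, its second moment is at most $(C/n')^{|S|}$ times the sum of the squared coefficients of the resulting multilinear form.

Compute these coefficients in orthonormal bases of the spaces $\mathcal V_{j_l}$ whose elements are supported on single cubes. A basis element at level $j$ has norm $\|\cdot\|_j\le C\ell_j^{-p/2}$. Put $i=\max_{l\in S}j_l$. A coefficient vanishes unless the supporting cubes are nested and the smallest, of level $i$, is active. There are at most $C\omega_i\ell_i^{-p}$ such cubes, and each accounts for boundedly many coefficients. By Lemma 2(b), the second moment is
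$$\preceq\ell_i^{p-H}\,\ell_{j_k}^{-2(k-2)H}\prod_{l\in S}(n\ell_{j_l}^p)^{-1}\prod_{l\notin S}\ell_{j_l}^{2s}.\tag{9}$$

For $j\ge j_0$,
$$\ell_j^{2s}\preceq(n\ell_j^p)^{-1}(\ell_j/\ell_{j_0})^{2s+p}.$$
If $i<j_k$, then $k\notin S$. That position supplies the factor
$$(\ell_{j_k}/\ell_{j_0})^{2s+p}\le(\ell_{j_k}/\ell_i)^{p-H}.$$
In all cases, (9) is therefore $\preceq n^{-k+X_k}$, where
$$X_k=p\sum_{l<k}x_{j_l}+(2k-3)Hx_{j_k}.$$

**Step 4: use of the truncation.** For $k=2$, we have $H\le p$ and $x_{j_1}\le x_{j_2}$. Thus (6) gives
$$X_2\le\tfrac12(p+H)(x_{j_1}+x_{j_2})\le\frac{(p+H)r}{2s}=2-2r.$$

For $k=3$, put $\nu=(2p+3H)/(3s-H)$. We have $\nu\le p/s$, because (C) implies $3Hs\le p(s-H)$. Moreover,
$$X_3-\nu\{s(x_{j_1}+x_{j_2})+(s-H)x_{j_3}\}=(p-\nu s)(x_{j_1}+x_{j_2}-2x_{j_3})\le0.$$
So (6) and the second inequality in (8) give $X_3\le\nu r\le3-2r$.

Every retained term thus has standard deviation $\preceq n^{-r}$. Together with Step 2, this shows that (7) estimates $G(\tau)-G_1(\tau)$ with root mean squared error $\preceq n^{-r}$.

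**Step 5: the risk bound.** By Chebyshev's inequality, each copy of (7) is within twice this error bound with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-B/8}\le n^{-3}$.

Also, $\hat G_1(\tau)-G_1(\tau)=(P_n'-P)\varphi_\tau$. With probability $1-O(1/n)$, it follows that
$$\max_{\tau\in\mathcal T}\big|\hat G_1(\tau)+\hat C(\tau)-G(\tau)-(P_n'-P)\varphi_\tau\big|\preceq n^{-r}.\tag{10}$$

The sets $\{\hat d_\tau=1\}$ are nested. Hence $\{\varphi_\tau\}$ is a VC-subgraph class of bounded index, as is its translate by any fixed function. For such a class with envelope $F$, the expected supremum of $|(P_n'-P)\varphi|$ is at most $Cn^{-1/2}\|F\|_{L^2(P)}$ (van der Vaart and Wellner 1996, Theorem 2.14.1).

Here the envelope is bounded, and $\min_{\mathcal T}G=\Psi+O(1/n)$. The failures of (5) and (10) contribute $O(1/n)$ to the risk, because $\hat\Psi\in[0,1]$. This proves (ii).

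**Step 6: asymptotic linearity.** Now $r>1/2$. Define the interval
$$I=\{\tau\in[\tau_*,1]:G(\tau)\le\Psi+n^{-1/4}\}.$$
By Step 5, the minimizing grid point lies in $I$ with probability tending to one. The grid point nearest $\tau_0$ also lies in $I$ for large $n$.

By (i), the derivative $G'(\tau)=K-\int c\,1\{f>\tau c\}$ is Lipschitz on $[\tau_*,1]$. It is nondecreasing and vanishes at $\tau_0$. Hence
$$G'(\tau)^2\le C\{G(\tau)-\Psi\}.$$
Since $c\ge1$, for $\tau\in I$ the rule $1\{f>\tau c\}$ differs from $d_0$ on a set of volume at most $|G'(\tau)|\le Cn^{-1/8}$. By (i) and (5), it differs from $\hat d_\tau$ on a set of volume at most $C\ell_{j_0}^s$.

Apply these bounds at the two endpoints of $I$. By nesting, all the rules $\hat d_\tau$ with $\tau\in I$ agree with $d_0$ outside a single set of volume $o(1)$. Together with (5), this gives the class $\{\varphi_\tau-D_P:\tau\in I\}$ an envelope of $L^2$ norm $o(1)$. The maximal inequality and $PD_P=0$ yield
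$$\sup_{\tau\in I}|(P_n'-P)\varphi_\tau-P_n'D_P|=o_P(n^{-1/2}).$$
Substituting in (10) gives $\hat\Psi=\Psi+P_n'D_P+o_P(n^{-1/2})$. The main sample omits only $o(n)$ observations, so its average may be replaced by the full-sample average. All bounds are uniform over $\mathcal M$. ∎

**Corollary 1 (The threshold).** *Let $0\le H\le\min(1/4,p/14)$ and $\tau_*\le\tau_1$.*

*(a) If $s>(p+H)/4$, then $R_n(c_H)\asymp n^{-1/2}$. If $s<(p+H)/4$, then $\sqrt n\,R_n(c)\to\infty$ for every $H$-Hölder cost $c$ with values in $[1,2]$.*

*(b) For $s\ge\sqrt{pH}$,*
$$R_n(c_H)=n^{-\min\{1/2,\;4s/(4s+p+H)\}+o(1)}.$$

*In particular, the continuous cost $c_0$ attains the exponent $\min\{1/2,4s/(4s+p)\}$ at every $s>0$. No measurable cost with values in $[1,2]$ has a larger exponent.*

*Proof.* The restriction $H\le p/14$ gives $\sqrt{pH}<(p+H)/4$. For $s\ge H$, combine Theorems 1 and 2. For $s<H$, apply Theorem 1 with Hölder order $s$, and note that $4s/(5s+p)<1/2$ because $s<p/3$. ∎

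## 7 Discussion

We asked how far the conditions for efficient estimation of a budget-constrained value can be relaxed. In our model, a suitable cost makes assumptions about ties unnecessary and lowers the sufficient smoothness from $p/2$ to $p/4$. No cost can lower it further. All the costs $c_H$ satisfy the same linear margin bound, yet their thresholds differ. A margin condition alone therefore does not determine the difficulty of the problem.

The costs $c_H$ are extremal examples. Our constants depend on $\eta$, so perturbing a unit cost does not give a root-$n$ estimator of the unit-cost value. The lower bound carries over to any larger model. The upper bound uses a known uniform covariate law, known randomization, a known smoothness $s$, and rules based on all covariates. We have not determined the best threshold for $H$ outside the stated range, the rate for $s<\sqrt{pH}$, or the factor $n^{o(1)}$ at and below the threshold.
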